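\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calB}{{\cal B}}

\begin{document}
\title{On the Shannon Cipher System with Many Receivers and Mismatched Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One public cryptogram of a finite memoryless source serves several receivers. Each receiver wants its own letter--by--letter function of the plaintext, and obtains a key, chosen independently of the plaintext, through a private channel of limited capacity. For lossless demands and any number of receivers, we determine the achievable region of cryptogram rate and equivocation. In particular, full secrecy is possible with a cryptogram whose rate is the joint entropy of the demands and, at the same time, with keys whose rates are their individual entropies. For lossy demands with metric distortion measures, we determine the region to within a factor of three in the distortions. Each receiver holds a different nonlinear image of the encryption key. Unlike the case of one receiver, this mismatch matters: at the minimal key rates, one--time pads with linearly derived keys may need an exponentially larger cryptogram rate. For a uniform source on $M$ letters, with all binary demands and a fixed distortion in $(0,1/2)$, the block length needed for this gain lies between the orders $M/\log M$ and $M$. Finally, for binary demands and unknown source statistics, one key bit per letter may again force an exponential loss, whereas slightly more than two key bits per letter avoid it.
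\end{abstract}

\section{Introduction}

In Shannon's cipher system \cite{Shannon49} there is one legitimate receiver, which holds the same key as the sender and recovers the plaintext exactly. Yamamoto \cite{Yamamoto97} allowed the reconstruction to be lossy. Merhav \cite{Merhav06} then let the key reach the receiver through a secure channel of limited capacity, and asked whether anything is gained when the decryption key is only an imperfect version of the encryption key. He reached two conclusions. First, such a mismatch is useless: it is optimal to compress the source, add key bits modulo 2, and deliver exactly these bits to the receiver. Second, compression and secrecy do not compete: one code attains both the shortest cryptogram and the largest equivocation.

We examine both conclusions when there are $L$ receivers. All of them read the same cryptogram, but receiver $j$ wants only the sequence $f_j(U_1),f_j(U_2),\ldots$, where $U_1,U_2,\ldots$ is the plaintext, and it has its own key channel. A useful example is a source that is uniform on $\{1,\ldots,2L\}$, with the demands
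\begin{equation}
\label{example}
f_j(u)=1\{j\le u<j+L\},\qquad j=1,\ldots,L.
\end{equation}
Each demand is a fair bit, so full secrecy requires one key bit per letter for each receiver. Together the demands determine $u$, so the cryptogram requires $\log(2L)$ bits per letter. Can both bounds be met?

The familiar strategies meet one of them at a time. One may encrypt the whole plaintext and give everyone the whole key, which makes every key $\log(2L)$ times too long. One may permute the alphabet secretly and give receiver $j$ the permuted table of $f_j$, as in the one--time truth tables of \cite{IKMOP13}, which makes the keys longer still. At the other extreme, one may encrypt each demand separately. The keys are then minimal, but the cryptogram has $L$ bits per letter.

A more refined strategy is to add a one--time pad to some encoding of the plaintext, and to give each receiver a few linear combinations of the pad. For instance, padding the indicator vector of each letter, as in private information retrieval \cite{CGKS98}, serves every binary demand with one key bit, at a cryptogram rate equal to the alphabet size. The difficulty in doing better is that the demands (\ref{example}), although strongly dependent, have no common part in the sense of G\'acs and K\"orner \cite{GK73}. There is no piece of the plaintext that could be encrypted once for several receivers.

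We show that both bounds can nevertheless be met, for every source and every family of demands. The encryption key is a \emph{dummy plaintext}, drawn independently of the real one. Receiver $j$ is given $f_j$ of the dummy. The cryptogram names a permutation of the positions, taken from a short public list, that turns the dummy into the real plaintext. Each receiver applies this permutation to its own key. The keys thus depend on one another in the same way as the demands do.

Our results are as follows.
\begin{itemize}
\item[(i)] For lossless demands we obtain the achievable region in single--letter form, and Merhav's second conclusion survives for any number of receivers. For lossy demands with metric distortion measures, it survives up to a factor of three in the distortions (Theorem 1), but not exactly (Section 4.3).
\item[(ii)] The first conclusion does not survive. In example (\ref{example}), a one--time pad with linearly derived keys of minimal rate needs cryptogram rate $L$, against the optimum $\log(2L)$ (Theorem 2).
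\item[(iii)] For a uniform source on $M$ letters, all binary demands, and a fixed distortion in $(0,1/2)$, block length $O(M)$ suffices for one key bit and about $\log M$ cryptogram bits per letter. No fully secret cipher with rates of these orders has block length $o(M/\log M)$ (Theorem 3).
\item[(iv)] If the cipher must work for every plaintext, then one key bit per letter forces cryptogram rate $L$ in example (\ref{example}), even for nonlinear ciphers. Slightly more than two key bits per letter bring it down to $O(\log L)$ (Theorem 4).
\end{itemize}

Several ingredients come from earlier work. An independent copy of the source is used as a key in \cite[Section 4.2]{Merhav06}, for a uniform source on a group. Short random lists of permutations go back to Ahlswede \cite{Ahlswede80}. Kang and Liu \cite{KL16} use such a list for encryption, with the permutation as the key and the permuted plaintext as the cryptogram; here the two roles are exchanged. The optimal equivocation is governed by the Gray--Wyner network \cite{GW74}, and common information already appears in the one--receiver cipher system of \cite{Yamamoto94}. The converse in (iii) adapts the matrix method of \cite{KdW04},\cite{BRW08} for locally decodable codes and random access codes. The construction in (iv) combines dummy plaintexts with a pairing device of Applebaum and Arkis \cite{AA18}. Tradeoffs between key and cryptogram lengths have also been studied for a different task, that of sending one message to a selected audience (see \cite{Sun20} and references therein).

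Section 2 defines the problem. Section 3 states and proves the main results. Section 4 treats variations, including (iv), and lists what remains open.

\section{Notation Conventions and Problem Definition}

Capital letters denote random variables, lower case letters their values, and calligraphic letters sets. We write $U^N=(U_1,\ldots,U_N)$. Logarithms are to the base 2, and $h_2$ is the binary entropy function. A \emph{type class} is the set of all sequences with a given composition. If the length is $k$ and the empirical distribution is $P$, it has at most $2^{kH(P)}$ members. A function $f$ of a letter acts on a sequence letter by letter, and a permutation $\pi$ acts by $(\pi z)_i=z_{\pi(i)}$. Hence
\begin{equation}
\label{commute}
f(\pi z)=\pi f(z).
\end{equation}

The plaintext $U^N$ consists of independent copies of a random variable $U$ with finite alphabet $\calU$. The sender also has an unlimited sequence $\bK$ of fair bits, independent of $U^N$, from which all its randomness is drawn. Receiver $j\in\{1,\ldots,L\}$ has a \emph{demand} $f_j:\calU\to\calV_j$, where $\calV_j$ is a finite set with a metric $\rho_j$. Its distortion measure is
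\[
d_j(u,v)=\rho_j(f_j(u),v).
\]
It is linked to the sender by a discrete memoryless channel of capacity $C_j$, used $n=\lambda N$ times. The channels operate independently, and the eavesdropper does not observe them.

A \emph{code} consists of an encrypter, $L$ key encoders and $L$ decoders:
\[
W=e(U^N,\bK)\in\{0,1\}^m,\qquad X_j^n=g_j(\bK),\qquad V_j^N=\psi_j(W,Y_j^n).
\]
Here $Y_j^n$ is the output of channel $j$ on input $X_j^n$. The key encoders do not see the plaintext. The \emph{distortion} of receiver $j$ is $\frac1N\sum_{i}Ed_j(U_i,V_{j,i})$.

Let $\bD=(D_1,\ldots,D_L)$ have nonnegative entries. A triple $(\bD,R_c,h)$ is \emph{achievable} if for every $\epsilon>0$ some code satisfies the following:
\begin{itemize}
\item[1.] The distortion of receiver $j$ is at most $D_j+\epsilon$, for every $j$.
\item[2.] $m\le N(R_c+\epsilon)$.
\item[3.] $H(U^N|W)\ge N(h-\epsilon)$.
\end{itemize}
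For $L=1$ this is the definition in \cite{Merhav06}. We call demand $j$ \emph{lossless} if $D_j=0$, and we refer to $h=H(U)$ as \emph{full secrecy}.

\section{Main Results}

\subsection{The Achievable Region}

Write $\bV=(V_1,\ldots,V_L)$, and define
\begin{align*}
R(\bD)&=\min\{I(U;\bV):\ Ed_j(U,V_j)\le D_j\ \mbox{for all }j\},\\
h^*(\bD)&=\max\{H(U|T):\ I(U;V_j|T)\le\lambda C_j,\ Ed_j(U,V_j)\le D_j\ \mbox{for all }j\}.
\end{align*}
The extrema are over random variables jointly distributed with $U$. By the support lemma \cite[Appendix C]{EK11}, $T$ may be restricted to $|\calU|+2L+1$ values.

\begin{theorem}
\begin{itemize}
\item[(a)] If $(\bD,R_c,h)$ is achievable, then
\begin{equation}
\label{cond}
R_c\ge R(\bD)\qquad\mbox{and}\qquad h\le h^*(\bD).
\end{equation}
\item[(b)] If (\ref{cond}) holds, then $(3\bD,R_c,h)$ is achievable. If in addition $R_c\ge H(U)$, then $(\bD,R_c,h)$ is achievable.
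\end{itemize}
In particular, when all demands are lossless, $(\boldsymbol{0},R_c,h)$ is achievable if and only if
\[
R_c\ge H(f_1(U),\ldots,f_L(U))
\]
and some $T$ satisfies $h\le H(U|T)$ and $H(f_j(U)|T)\le\lambda C_j$ for all $j$.
\end{theorem}

In the lossless case, the condition on $R_c$ is the one that applies when no secrecy is required, and the condition on $h$ is the one that applies when the cryptogram may be arbitrarily long. Full secrecy requires just $H(f_j(U))\le\lambda C_j$ for each $j$, as if receiver $j$ were alone.

\medskip\noindent
{\it Proof.} We prove the converse first. Given a code, let $J$ be uniform on $\{1,\ldots,N\}$ and independent of everything else. Put $T=(W,U^{J-1},J)$, $U=U_J$ and $V_j=V_{j,J}$. By the chain rule, $H(U^N|W)=NH(U|T)$. Since $(U^N,W)\to X_j^n\to Y_j^n$ is a Markov chain and $V_j^N$ is a function of $(W,Y_j^n)$,
\[
nC_j\ge I(U^N;Y_j^n|W)=\sum_{i=1}^NI(U_i;Y_j^n|W,U^{i-1})\ge NI(U;V_j|T).
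\]
The collection $Y=(Y_1^n,\ldots,Y_L^n)$ is independent of $U^N$, so
\[
m\ge I(U^N;W|Y)=I(U^N;W,Y)=\sum_{i=1}^NI(U_i;W,Y,U^{i-1})\ge NI(U;T,\bV).
\]
Reduce the alphabet of $T$ by the support lemma, and let $\epsilon\to0$. By compactness, every achievable triple admits $(T,\bV)$ with
\begin{equation}
\label{outer}
\begin{gathered}
h\le H(U|T),\qquad R_c\ge I(U;T,\bV),\\
\lambda C_j\ge I(U;V_j|T),\qquad D_j\ge Ed_j(U,V_j)\qquad\mbox{for all }j.
\end{gathered}
\end{equation}
This implies (\ref{cond}).

The direct part rests on two lemmas. The first describes the cipher for plaintexts of a fixed composition. We call its key $\tilde Z$ a \emph{dummy}.

\begin{lemma}
Let $\calC$ be a type class, let $\tilde Z$ be uniform on $\calC$, let $0<\delta\le1$, and put
\[
m=\left\lceil\log\left(6\delta^{-2}|\calC|\ln(2|\calC|)\right)\right\rceil .
\]
There are permutations $\pi_w$, $w\in\{0,1\}^m$, and a randomized map from $(z,\tilde Z)$ to $W$, such that for every $z\in\calC$ the variable $W$ is uniform on $\{0,1\}^m$ and $\Pr\{\pi_W\tilde Z=z\}\ge1-\delta$.
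\end{lemma}

\noindent
{\it Proof of Lemma 1.} Draw the permutations independently and uniformly. Say that $w$ \emph{matches} $(\tilde z,z)\in\calC^2$ if $\pi_w\tilde z=z$. For a given pair, the number of matches is binomial with mean $\mu=2^m/|\calC|$. By the Chernoff bound, it exceeds $(1+\delta)\mu$ with probability at most $\exp(-\delta^2\mu/3)\le(2|\calC|)^{-2}$. We may therefore fix a list for which no pair has more than $(1+\delta)\mu$ matches.

Given $(z,\tilde Z)$, output each matching index with probability $1/[(1+\delta)\mu]$. With the remaining probability, output a uniformly random index. For fixed $z$ and $w$, exactly one value of $\tilde Z$ produces a match. Thus $w$ is output under the first rule with probability
\[
\frac1{|\calC|}\cdot\frac1{(1+\delta)\mu}=\frac{2^{-m}}{1+\delta},
\]
which depends on neither $w$ nor $z$. Hence $W$ is uniform, and the first rule is used with probability $1/(1+\delta)\ge1-\delta$. \hfill$\Box$

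\medskip
By (\ref{commute}), a receiver that knows only $f(\tilde Z)$ obtains $\pi_Wf(\tilde Z)=f(z)$ whenever $\pi_W\tilde Z=z$. The second lemma uses this to turn an ordinary source code, with a common description $\tau$ and private descriptions $\phi_j$, into a cipher. The cryptogram rate is the joint entropy of the descriptions, rather than the sum of their entropies.

\begin{lemma}
Let $\tau,\phi_1,\ldots,\phi_L$ be functions of $U^\ell$, and let $\eta\ge0$. Suppose that for every $j$, some function of $(\tau,\phi_j)$ reproduces $U^\ell$ with distortion at most $D_j$ under $d_j$, and that $H(\phi_j|\tau)\le\ell(\lambda C_j+\eta)$. Then $(\bD,R_c,h)$ is achievable with
\[
R_c=\frac{H(\tau,\phi_1,\ldots,\phi_L)}{\ell}+L\eta,\qquad
h=H(U)-\frac{H(\tau)}{\ell}-L\eta.
\]
\end{lemma}

\noindent
{\it Proof of Lemma 2.} Let $N=k\ell$. The $k$ sub--blocks of the plaintext give independent copies of $Z=(\tau,\phi_1,\ldots,\phi_L)$. Fix $\delta>0$ and put $k_z=\lceil k(P_Z(z)+\delta)\rceil$ for each value $z$. With probability tending to one as $k\to\infty$, each $z$ occurs at most $k_z$ times. In that case, append letters until each $z$ occurs exactly $k_z$ times. Otherwise, replace the sequence by a fixed one with that composition. Below, $\delta'$ denotes quantities that vanish as $k\to\infty$ and then $\delta\to0$.

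The first part of the cryptogram is the index of the $\tau$--component of this sequence within its type class. It has at most $k[H(\tau)+\delta']$ bits.

For each value $t$, the subsequence on which $\tau=t$ has a composition that does not depend on the plaintext. Encrypt each such subsequence by Lemma 1, with its own independent dummy. The results form the second part of the cryptogram, which has at most $k[H(Z|\tau)+\delta']$ bits.

The key of receiver $j$ lists, for each dummy, the index of its $\phi_j$--component within its type class. It has at most $k[H(\phi_j|\tau)+\delta']$ bits and does not depend on the plaintext. Send up to $n\max\{C_j-\delta,0\}$ of these bits by a channel code with vanishing maximal error probability. Place the others, at most $N(\eta+\delta')$ per receiver, in a third part of the cryptogram.

Receiver $j$ reads the $\tau$--component from the first part, and so knows the positions of every subsequence. By (\ref{commute}), it recovers the $\phi_j$--component of all of them, except with probability $\delta'$. Since $d_j$ is bounded, its distortion is at most $D_j+\delta'$. The second part of the cryptogram is uniform for every plaintext, so $I(U^N;W)$ is at most the total length of the other two parts. Adding the lengths gives the stated $R_c$ and $h$. \hfill$\Box$

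\medskip
We now prove (b). Fix $\eta>0$, and let $(T,\bV)$ attain $h^*(\bD)$. Let $S^\ell$ be any random sequence, not necessarily memoryless, that is typical for $P_U$ with probability tending to one. Apply the covering lemma \cite[Lemma 3.3]{EK11} first to $T$ and then, conditionally on $T$, to each $V_j$. For large $\ell$ and small enough typicality constants, this gives functions $\tau,\phi_1,\ldots,\phi_L$ of $S^\ell$ with
\[
H(\tau)\le\ell[I(U;T)+\eta],\qquad H(\phi_j)\le\ell[I(U;V_j|T)+\eta],
\]
such that a function of $(\tau,\phi_j)$ reproduces $S^\ell$ with distortion at most $D_j+\eta$.

For the second assertion of (b), take $S^\ell=U^\ell$. All the descriptions are functions of $U^\ell$, so their joint entropy is at most $\ell H(U)$. Apply Lemma 2 and let $\eta\to0$.

For the first assertion, let $\bV'$ attain $R(\bD)$, and let $S$ be a conditionally independent copy of $U$ given $\bV'$. Then $S$ has distribution $P_U$, and $I(U;S)\le R(\bD)$. By the triangle inequality,
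\[
E\rho_j(f_j(U),f_j(S))\le Ed_j(U,V_j')+Ed_j(S,V_j')\le2D_j.
\]
The covering lemma gives a function $S^\ell$ of $U^\ell$, with $H(S^\ell)\le\ell[R(\bD)+\eta]$, that is jointly typical with $U^\ell$ for $P_{US}$ with probability tending to one. Construct $\tau,\phi_1,\ldots,\phi_L$ from this $S^\ell$. Their joint entropy is at most $H(S^\ell)$. By the triangle inequality again, the reproductions have distortion at most $3D_j+2\eta$ relative to $U^\ell$. Lemma 2, with $\eta\to0$, completes the proof of Theorem 1. \hfill$\Box$

\subsection{Linear Ciphers}

Call a code \emph{linear} if
\[
W=\phi(U^N)\oplus K^m
\]
and receiver $j$ is given $G_jK^m$ without error. Here $K^m$ consists of $m$ key bits and $G_j$ is a binary matrix, so the key length is the rank of $G_j$. The source encoder $\phi$ and the decoders are arbitrary. This class contains every scheme in which descriptions of the source are padded with independent keys, and each key is delivered exactly to some set of receivers.

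Two random variables have \emph{no common part} if no nonconstant random variable is almost surely a function of each of them.

\begin{theorem}
Suppose that for every $j\ge2$, the variables $f_j(U)$ and $(f_1(U),\ldots,f_{j-1}(U))$ have no common part. Then for every $\delta>0$ there is $\epsilon>0$ with the following property. Every linear code with distortions at most $\epsilon$, and with ${\rm rank}\,G_j\le N[H(f_j(U))+\epsilon]$ for all $j$, satisfies
\[
m\ge N\left[\sum_{j=1}^LH(f_j(U))-\delta\right].
\]
\end{theorem}

Under this hypothesis, linear codes with minimal keys save nothing over separate encryption. Example (\ref{example}) satisfies the hypothesis, because $f_1,\ldots,f_{j-1}$ agree at the letters $j-1$ and $j$, while the binary function $f_j$ does not. Linear codes therefore need rate $L$ there, whereas Theorem 1 gives $\log(2L)$.

The proof uses a standard form of the G\'acs--K\"orner theorem \cite{GK73}. We include its short proof.

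\begin{lemma}
Let $A$ and $B$ be finite random variables with no common part, and let $(A^N,B^N)$ consist of independent copies of $(A,B)$. For every $\delta>0$ there is $\eta>0$, independent of $N$, such that $H(Z|A^N)\le N\eta$ and $H(Z|B^N)\le N\eta$ imply $H(Z)\le N\delta$.
\end{lemma}

\noindent
{\it Proof of Lemma 3.} Put $T=(Z,A^{J-1},B^{J-1},J)$ and $(A,B)=(A_J,B_J)$, with $J$ uniform. Then $NI(T;A,B)=I(Z;A^N,B^N)$ and $NI(T;A)\ge I(Z;A^N)$. Subtracting gives $I(T;B|A)\le\eta$, and likewise $I(T;A|B)\le\eta$. If both of these quantities vanish, then for each $t$ the probability $P(t|A,B)$ is a function of $A$ and also of $B$. It is then constant, and $I(T;A,B)=0$. By the support lemma and compactness, $I(T;A,B)$ tends to zero with $\eta$. Finally, $H(Z)\le NI(T;A,B)+N\eta$. \hfill$\Box$

\medskip\noindent
{\it Proof of Theorem 2.} In this proof, $\epsilon'$ denotes quantities that tend to zero with $\epsilon$, uniformly in $N$. Let $A_j=f_j(U^N)$ and $Z_j=G_j\phi(U^N)$. The information held by receiver $j$ is equivalent to $(W,Z_j)$, and $W$ is independent of $U^N$. Fano's inequality thus gives $H(A_j|Z_j)\le N\epsilon'$. Together with $H(Z_j)\le{\rm rank}\,G_j$, this yields
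\[
H(Z_j)\ge N[H(f_j(U))-\epsilon'],\qquad H(Z_j|A_j)\le N\epsilon'.
\]
Let $\calG_j$ be the row space of $G_j$, and let $\calB_j=\calG_j\cap(\calG_1+\cdots+\calG_{j-1})$, with $\calB_1=\{0\}$. Let $Z$ list the inner products of $\phi(U^N)$ with the members of $\calB_j$. Then $Z$ is a function of $Z_j$ and also of $(Z_1,\ldots,Z_{j-1})$. Hence $H(Z|A_j)$ and $H(Z|A_1,\ldots,A_{j-1})$ are at most $N\epsilon'$, and Lemma 3 gives $H(Z)\le N\epsilon'$. It follows that
\[
\dim\calG_j-\dim\calB_j\ge H(Z_j|Z)=H(Z_j)-H(Z)\ge N[H(f_j(U))-\epsilon'].
\]
The left--hand sides add up to $\dim(\calG_1+\cdots+\calG_L)$, which is at most $m$. \hfill$\Box$

\subsection{The Block Length}

A dummy can be rearranged into the plaintext only if the two contain the same letters. The cipher of Lemma 1 therefore needs blocks whose length is comparable to the size of the alphabet. The next theorem shows that, up to a logarithmic factor, every cipher does.

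\begin{theorem}
Let $U$ be uniform on $\{1,\ldots,M\}$. Let there be one receiver, with Hamming distortion, for every $f:\{1,\ldots,M\}\to\{-1,1\}$. Let all key channels be copies of one channel of capacity $C$.
\begin{itemize}
\item[(a)] For every $0\le D<1/2$ there are $c_1,c_2>0$, depending only on $D$, such that every code with distortions at most $D$ satisfies
\begin{equation}
\label{length}
\frac{nC+I(U^N;W)}{N}\ge c_1\log\frac{M}{m+N}-c_2.
\end{equation}
\item[(b)] Suppose that $M$ divides $N$, that the key channels are noiseless and binary, and that $n=N$. Then there is a code with $I(U^N;W)=0$, with $m\le N\log M+O(\log N)$, and with distortions at most $\frac12\sqrt{M/N}+1/N$.
\end{itemize}
\end{theorem}

Consider fully secret codes of cryptogram rate $O(\log M)$, at a fixed distortion in $(0,1/2)$. By (b), one key bit per letter suffices with $N=O(M)$. By (a), a bounded key rate requires $N=\Omega(M/\log M)$. Moreover, if $N\le M^{1-\alpha}$ for a fixed $\alpha>0$, then the key rate is $\Omega(\log M)$. For such block lengths, a one--bit demand costs as much key as the entire plaintext, up to a constant factor.

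We use the following inequality of Ben--Aroya, Regev and de Wolf \cite[Theorem 1]{BRW08}. Let $\|\cdot\|_r$ denote the $\ell_r$ norm of the singular values of a matrix. For a matrix--valued function $\Phi$ on $\{-1,1\}^M$ and $A\subseteq\{1,\ldots,M\}$, put $\hat\Phi(A)=E[\Phi(F)\prod_{a\in A}F(a)]$, where $F$ is uniform on $\{-1,1\}^M$. Then for $0<\sigma\le1$,
\begin{equation}
\label{hyper}
\sum_A\sigma^{|A|}\|\hat\Phi(A)\|_{1+\sigma}^2\le\left(E\|\Phi(F)\|_{1+\sigma}^{1+\sigma}\right)^{2/(1+\sigma)}.
\end{equation}
Rectangular matrices are covered by padding them with zeros.

\medskip\noindent
{\it Proof of Theorem 3.} We start with (a), and denote the left--hand side of (\ref{length}) by $\kappa$. The plan is to bound the Fourier coefficients of the pattern of errors made by a random receiver, and to deduce that this pattern cannot be sparse unless (\ref{length}) holds.

\medskip\noindent
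{\it Step 1: Truncation.} A value of $\bK$ affects the code only through the channel inputs and the map $e(\cdot,\bK)$, for which there are finitely many possibilities. We may thus take the key $K$ to have a finite alphabet. We omit all values of probability zero.

Choose a receiver $F$ uniformly at random. Let $X=g_F(K)$, $Y$ and $V^N=\psi_F(W,Y)$ be its channel input, channel output and reproduction. Put $Z_i=V_iF(U_i)$, so that $Z_i=-1$ indicates an error. Let $Q$ be the $n$--fold product of the capacity--achieving output distribution, so that the divergence of $P(\cdot|x)$ from $Q$ is at most $nC$ for every $x$. Define
\[
\Delta=\frac{D+1/2}{2},\qquad p=\frac12\left(1-\frac D\Delta\right),\qquad\gamma=\frac{\kappa+2}{p},
\]
and the events
\[
{\cal E}_0=\{P(W|U^N)\le2^{\gamma N}P(W)\},\qquad {\cal E}_1=\{P(Y|X)\le2^{\gamma N}Q(Y)\}.
\]
The negative part of a log--likelihood ratio has expectation less than 1. Markov's inequality therefore gives
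\[
\Pr\{{\cal E}_0^c\}+\Pr\{{\cal E}_1^c\}\le\frac{I(U^N;W)+nC+2}{\gamma N}\le p.
\]
It also shows that there are at most $\Delta N$ errors with probability at least $2p$. Hence, with ${\cal E}={\cal E}_0\cap{\cal E}_1$,
\begin{equation}
\label{good}
\Pr\{{\cal E}\mbox{ occurs and there are at most $\Delta N$ errors}\}\ge p.
\end{equation}

\noindent
{\it Step 2: The Fourier coefficients.} For $B\subseteq\{1,\ldots,N\}$, let $c_B=E[1_{\cal E}\prod_{i\in B}Z_i]$. We claim that
\begin{equation}
\label{fourier}
|c_B|\le2^{\gamma N}\xi^{|B|},\qquad\mbox{where }\ \xi=2\sqrt{(m+N)/M}.
\end{equation}
This is clear for the empty set, so fix $B$ with $b=|B|\ge1$. For a plaintext $u=u^N$ and a receiver $f$, define matrices with rows indexed by $k$ and columns by $w$:
\begin{align*}
\Gamma_u[k,w]&=\frac{P(k,w|u)\,1_{{\cal E}_0}}{\sqrt{P(k)P(w)}},\\
\Phi(f)[k,w]&=\sqrt{P(k)P(w)}\sum_yP(y|g_f(k))\,1_{{\cal E}_1}\prod_{i\in B}\psi_f(w,y)_i.
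\end{align*}
Here $1_{{\cal E}_0}$ is evaluated at $(u,w)$, and $1_{{\cal E}_1}$ at $(g_f(k),y)$. Let $A(u)$ be the set of letters that occur an odd number of times in $(u_i)_{i\in B}$. Since $\prod_{i\in B}f(u_i)=\prod_{a\in A(u)}f(a)$, and $F$ is independent of $(U^N,K,W)$,
\begin{equation}
\label{pairing}
c_B=\sum_uP(u)\sum_{k,w}\Gamma_u[k,w]\,\hat\Phi(A(u))[k,w].
\end{equation}

We next bound the norms of these matrices. For vectors $(\alpha_k)$ and $(\beta_w)$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_{k,w}\Gamma_u[k,w]\alpha_k\beta_w\Big|^2\le
\sum_k\frac{P(k|u)}{P(k)}\alpha_k^2\cdot\sum_w\frac{P(w|u)1_{{\cal E}_0}}{P(w)}\beta_w^2.
\]
The key is independent of the plaintext, so $\|\Gamma_u\|_\infty\le2^{\gamma N/2}$. Furthermore, $\Phi(f)$ is the product of the two matrices with entries
\[
\sqrt{\frac{P(k)}{Q(y)}}\,P(y|g_f(k))\,1_{{\cal E}_1}
\qquad\mbox{and}\qquad
\sqrt{Q(y)P(w)}\prod_{i\in B}\psi_f(w,y)_i.
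\]
The squares of the entries add up to at most $2^{\gamma N}$ in the first, and to 1 in the second. Thus $\|\Phi(f)\|_{1+\sigma}\le\|\Phi(f)\|_1\le2^{\gamma N/2}$.

Each $\hat\Phi(A)$ has at most $2^m$ columns, so H\"older's inequality gives $\|\hat\Phi(A)\|_1\le2^{m\sigma}\|\hat\Phi(A)\|_{1+\sigma}$. By (\ref{hyper}),
\[
\sum_A\sigma^{|A|}\|\hat\Phi(A)\|_1^2\le2^{2m\sigma+\gamma N}.
\]
Let $\nu$ be the distribution of $A(U^N)$, which is supported on sets of size at most $b$. The sum $\sum_A\nu(A)^2$ is the probability that every letter occurs an even number of times among $2b$ independent uniform letters. On that event the $2b$ positions can be split into pairs carrying equal letters, so
\[
\sum_A\nu(A)^2\le\frac{1\cdot3\cdots(2b-1)}{M^b}\le\left(\frac bM\right)^b.
\]
Combining these bounds with (\ref{pairing}) and the Cauchy--Schwarz inequality,
\[
|c_B|\le2^{\gamma N/2}\sum_A\nu(A)\|\hat\Phi(A)\|_1\le2^{\gamma N+m\sigma}\left(\frac b{\sigma M}\right)^{b/2}.
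\]
The choice $\sigma=b/(m+N)$ proves (\ref{fourier}).

\medskip\noindent
{\it Step 3: Conclusion.} Let $q(z)=\Pr\{{\cal E},\,Z^N=z\}$. By Parseval's identity, $\sum_zq(z)^2=2^{-N}\sum_Bc_B^2$. At most $2^{Nh_2(\Delta)}$ patterns have at most $\Delta N$ errors. Put $a=1-h_2(\Delta)>0$. Since $|c_B|\le1$, we obtain from (\ref{good}), the Cauchy--Schwarz inequality and (\ref{fourier}) that for every $0<\theta\le2$,
\[
p^2\le2^{-aN}\sum_Bc_B^2\le2^{-aN}\sum_B|c_B|^\theta\le2^{-aN+\theta\gamma N}(1+\xi^\theta)^N.
\]
Taking logarithms and using $\log(1+x)\le2x$,
\[
a\le\theta\gamma+2\xi^\theta+\frac2N\log\frac1p.
\]
Suppose that $N\ge N_0=\lceil(6/a)\log(1/p)\rceil$, so that the last term is at most $a/3$. If $\xi^2\le a/6$, choose $\theta$ with $\xi^\theta=a/6$. Then $\theta\gamma\ge a/3$, that is,
\[
\frac{\kappa+2}{p}\ge\frac{a}{3\log(6/a)}\log\frac1\xi.
\]
If $\xi^2>a/6$, the same inequality holds because its right--hand side is less than $a/6$. Since $\log(1/\xi)=\frac12\log[M/(m+N)]-1$, this is a bound of the form (\ref{length}). If $N<N_0$, apply it to $N_0$ independent copies of the code. This preserves $\kappa$ and the distortions and multiplies $m+N$ by $N_0$, which affects only $c_2$. Part (a) is proved.

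\medskip
For (b), let $\calC$ be the type class in which every letter occurs $N/M$ times. Alter the plaintext in as few positions as possible to obtain a member of $\calC$. If letter $u$ occurs $N_u$ times, the expected number of altered positions is
\[
\frac12\sum_uE\left|N_u-\frac NM\right|\le\frac M2\sqrt{\frac NM}=\frac N2\sqrt{\frac MN}.
\]
Encrypt by Lemma 1 with $\delta=1/N$, and send the $N$ bits $f(\tilde Z)$ to receiver $f$. Since $|\calC|\le M^N$ and $M\le N$, the cryptogram has the stated length. This completes the proof of Theorem 3. \hfill$\Box$

\section{Discussion}

\subsection{Functional Encryption and Coalitions}

In the construction of Lemma 2, take $\ell=1$ and a constant $\tau$, and encrypt the letters $Z=U$ themselves. The cryptogram then has rate at most $H(U)+\epsilon$ and does not depend on the demands. If $\lambda C_j>H(f_j(U))$ for all $j$, no key bits need to be published, and the cryptogram is exactly independent of the plaintext. A key for any further demand can be issued after the encryption.

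Receivers that pool their keys learn essentially nothing beyond their own demands. Let $f=(f_j)_{j\in{\cal A}}$ for a set ${\cal A}$ of receivers, and let $Y_{\cal A}$ denote their channel outputs. These are generated from $f(\tilde Z)$ alone, so
\[
I(U^N;W,Y_{\cal A})=I(U^N;Y_{\cal A}|W)\le H(f(\tilde Z))\le N[H(f(U))+\epsilon].
\]
This is a one--time, secret--key, information--theoretic form of functional encryption \cite{BSW11}, for letter--by--letter functions of a known memoryless source. All of its rates are optimal, and the bound above holds for coalitions of any size.

\subsection{Simple Coding and Uncoded Keys}

The random list in Lemma 1 serves only to shorten the cryptogram. The sender may instead choose uniformly among all permutations that carry $\tilde Z$ to $z$, and send that permutation. It is uniformly distributed for every $z$, and it takes $\lceil\log N!\rceil$ bits. In Theorem 3(b) with $N=O(M)$, this explicit cipher has rate $\log M+O(1)$.

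The dummy may also be sent uncoded through a memoryless channel, or a broadcast channel, whose i.i.d.\ uses produce the output $Y$. When $\pi_W\tilde Z=z$, the sequence $\pi_WY$ is distributed as the output on input $z$. The receiver thus obtains what it would have obtained had $z$ itself been transmitted. This extends the uncoded scheme of \cite[Section 4.2]{Merhav06} to sources and channels with no group structure.

\subsection{One Lossy Receiver}

If $D_2=\cdots=D_L=0$, then conditions (\ref{outer}) describe the achievable region exactly. Their necessity was proved above. For sufficiency, let $\tau$ and $\phi_1$ index codewords for $T$ and $V_1$, at rates $I(U;T)+\eta$ and $I(U;V_1|T)+\eta$, that are jointly typical with $U^\ell$ with high probability. Put $\phi_j=f_j(U^\ell)$ for $j\ge2$. Counting conditionally typical sequences gives
\[
H(\phi_j|\tau)\le\ell[H(V_j|T)+\eta],\qquad
H(\phi_2,\ldots,\phi_L|\tau,\phi_1)\le\ell[H(V_2,\ldots,V_L|T,V_1)+\eta].
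\]
For $j\ge2$, the variable $V_j$ is a function of $U$, so $H(V_j|T)=I(U;V_j|T)$. For the same reason, the joint entropy of the descriptions is at most $\ell[I(U;T,\bV)+3\eta]$. Lemma 2 now applies.

This region shows that the factor three in Theorem 1 cannot be replaced by one. Let $U=(A,B)$ consist of two fair bits that differ with probability $q<1/2$. Receiver 1 wants $B$ with Hamming distortion $D\in(0,q)$, and receiver 2 wants $A$ losslessly. Let $\lambda C_1=1-h_2(D)$ and $\lambda C_2=1$. Then $h^*(\bD)=H(U)$ and $R(\bD)=1+h_2(q)-h_2(D)$.

Under full secrecy, $T$ in (\ref{outer}) is independent of $U$, so that
\[
1-h_2(D)\ge I(U;T,V_1)\ge I(B;T,V_1)=1-H(B\oplus V_1|T,V_1)\ge1-h_2(D).
\]
Equality forces the Markov chain $A\to B\to(T,V_1)$, and it forces $B\oplus V_1$ to be Bernoulli$(D)$ and independent of $(T,V_1)$. Therefore
\[
R_c\ge I(U;T,V_1)+H(A|T,V_1)=1-h_2(D)+h_2(q+D-2qD)>R(\bD).
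\]
With lossy demands and two receivers, compression and secrecy can compete.

\subsection{Unknown Source Statistics}

So far the dummy has been drawn with nearly the composition of the plaintext, which requires knowledge of $P_U$ when the keys are distributed. We now drop this assumption, for demands with values in $\{0,1\}$ and keys delivered without noise. Call a code \emph{$\epsilon$--universal} if its cryptogram has the same distribution for every plaintext $u^N$, and every receiver has expected Hamming distortion at most $\epsilon$ for every $u^N$.

\begin{theorem}
\begin{itemize}
\item[(a)] For the demands (\ref{example}) and every $\delta>0$, there is $\epsilon>0$ such that every $\epsilon$--universal code with keys of at most $N(1+\epsilon)$ bits has $m\ge N(L-\delta)$.
\item[(b)] Let $|\calU|=M$, let $s$ be a positive integer, and let $\epsilon>0$. For arbitrarily large $N$ there is an $\epsilon$--universal code for all binary demands, with keys of at most $N[2(1+1/s)+\epsilon]$ bits and with
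\[
m\le N\left[2(1+1/s)\log((s+1)M)+\epsilon\right].
\]
\end{itemize}
\end{theorem}

\noindent
{\it Proof.} For (a), let $X_j$ be the key of receiver $j$, let $A_j=f_j(U^N)$, and put $\eta=\epsilon+h_2(\epsilon)$, where $\epsilon\le1/2$. Apply the code to any memoryless source under which $f_j(U)$ is a fair bit. The cryptogram is independent of the plaintext, and Fano's inequality gives $H(A_j|W,X_j)\le Nh_2(\epsilon)$. Hence
\begin{equation}
\label{tight}
H(X_j|W,A_j)\le N(1+\epsilon)-I(X_j;A_j|W)\le N\eta.
\end{equation}
For $j\ge2$, use the source that is uniform on $\{j-1,\,j,\,L+j-1,\,L+j\}$. Under this source $A_1=\cdots=A_{j-1}$, while $A_1$ and $A_j$ are independent sequences of fair bits. By (\ref{tight}), applied to receivers $1,\ldots,j-1$,
\begin{align*}
H(X_j|X_1,\ldots,X_{j-1})&\ge I(X_j;A_j|W,A_1,X_1,\ldots,X_{j-1})\\
&\ge N-(j-1)N\eta-Nh_2(\epsilon)\ \ge\ N(1-j\eta).
\end{align*}
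Similarly, $H(X_1)\ge N(1-\eta)$. The joint distribution of the keys does not depend on the source, so these bounds may be added to give $H(X_1,\ldots,X_L)\ge NL(1-L\eta)$. Finally, use the source that is uniform on all $2L$ letters. By (\ref{tight}),
\[
m\ge I(X_1,\ldots,X_L;W|U^N)\ge NL(1-L\eta)-NL\eta,
\]
which proves (a).

For (b), put $M'=(s+1)M$, and cut the plaintext into $q$ segments of length $sMk$. If a letter $u$ occurs $N_u$ times in a segment, assign it $\lceil N_u/k\rceil$ labels from $\{1,\ldots,M'\}$. There are enough labels, since these numbers add up to at most $sM+M$. The segment can therefore be written as $\varphi(b)$, where $\varphi:\{1,\ldots,M'\}\to\calU$ and no label occurs more than $k$ times in the sequence $b$. Append labels to $b$ until each occurs exactly $k$ times. The type class of $b$ is now known in advance. The demand on $b$ is $f\circ\varphi$, which is not known in advance.

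Regard $f$ as a binary column vector of length $M$. Then $f\circ\varphi=E_\varphi f$, where $E_\varphi$ is the $M'\times M$ matrix with entries $E_\varphi[i,u]=1\{\varphi(i)=u\}$. Let $\calG$ be the set of all binary $M'\times M$ matrices, with arithmetic modulo 2, and fix $\delta>0$. Prepare two stocks of independent dummies from the type class of $b$. For every $G\in\calG$, each stock contains $\lceil(1+\delta)q/|\calG|\rceil$ dummies marked $G$. For every dummy $\tilde Z$ marked $G$, give receiver $f$ the $M'k$ bits $(Gf)(\tilde Z)$.

To encrypt a segment, choose $G\in\calG$ uniformly at random. Take an unused dummy marked $G$ from the first stock, and an unused dummy marked $G+E_\varphi$ from the second. Encrypt $b$ with each of them by Lemma 1, with failure probability at most $\epsilon/(4q)$. Send the identities of the two dummies under a one--time pad that is given to all receivers. The length of this pad does not depend on $k$. Receiver $f$ obtains $(Gf)(b)$ and $((G+E_\varphi)f)(b)$. Their sum is $(E_\varphi f)(b)=f(\varphi(b))$, as required.

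Within each stock, the marks requested by the $q$ segments are independent and uniform. For large $q$, the probability that some mark runs out is therefore at most $\epsilon/2$. In that case, send uniformly random bits. Otherwise, every part of the cryptogram uses a fresh dummy or fresh pad bits. In either case the cryptogram is uniform, for every plaintext, and the total failure probability is at most $\epsilon$.

As $k\to\infty$, the key rate tends to at most $2(1+1/s)(1+\delta+|\calG|/q)$, and the cryptogram rate tends to $2(1+1/s)\log M'$. Taking $\delta$ small, then $q$ large, and then $k$ large proves (b). \hfill$\Box$

\medskip
The code in (b) needs very long blocks, and we do not claim for it the protection against coalitions of Section 4.1.

\subsection{What Remains Open}

We have not determined the exact region when two or more demands are lossy and $R_c<H(U)$. Theorem 2 concerns only keys of nearly minimal rate. The two block lengths in Theorem 3 differ by a factor of order $\log M$. Finally, Theorem 4 leaves open the exact tradeoff between the key rate and the cryptogram rate of universal codes.

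\end{document}
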